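# Pilot Experimentation with Manipulable Regulators: The Price of Preventing Slippery Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe exploration when a reinforcement learning agent can change the standards of those who oversee it. In the cellular Markov decision processes of Åslund and Lomuscio, regulators are themselves participants. We let each regulator judge the others from a hidden standpoint that the agent can move, so a population that drifts in step never complains. We determine how much regret safety then costs, for every reporting rule. For a fixed population size and confidence level, the optimal overhead at horizon $T$ has order $\min\{T,\inf_m(T/m+1/F(m))\}$. Here $F(m)$ is the least total objection probability along an $m$-step path to an unsafe standpoint. A shield based on secret random delays attains this bound against arbitrary hidden dynamics and adversarial learners, without an incorruptible regulator or a permanent control group. We also give a necessary and sufficient condition for safety at all times, and a characterisation under false alarms that is tight up to one logarithm. If objections are quadratic in disagreement, overhead $O(R(T))$ suffices forever exactly when $\sum_t R(t)^{-2}<\infty$. Finally, we show that an agent can compete with the best non-manipulative action at regret $\tilde O(\sqrt T)$ when the regulators are noisy, disagree, and can be manipulated.

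## 1 Introduction

A reinforcement learning (RL) agent deployed among people usually learns about its side-effects from people. Pilot experimentation (Åslund and Lomuscio n.d.) makes this precise. The environment consists of independent *cells*, such as the users of a recommender engine. Cells act as *regulators* by reporting on one another, and a regulation bounds the number of harmed cells. The guarantees for this model assume that regulators are consistent, and its authors leave open the case in which regulators disagree or are manipulated.

That case contains a conflict. (i) To converge, the agent must eventually treat every cell, including every regulator. (ii) If treatment shifts standards, then treated regulators may see nothing wrong with a treated population. This is the shifting baseline described by Pauly (1995). A permanent control group addresses (ii) but gives up (i). The question is whether both can be had, and at what price.

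This paper answers the question with four results:

1. We determine the optimal overhead for every reporting rule and every horizon, up to factors that depend only on the number of cells and the confidence level (Theorem 1).
2. We characterise the overheads that permit safety at all times (Theorem 2). For distance-based rules, the criterion is an integral test.
3. We determine the optimal overhead under false alarms, again for every rule, up to a further factor $\log T$ (Theorem 3).
4. We give an algorithm that discards manipulative actions and keeps learning, with regret optimal in $T$ up to logarithms (Theorem 4).

Section 2 gives the background, Section 3 the problem, and Section 4 the algorithms. Section 5 states the theorems, Section 6 treats examples and the necessity of the assumptions, and Section 7 concludes. All proofs are in the appendices.

**Related work.** Feedback tampering concerns agents that influence their own supervision. Everitt et al. (2017) prove that unrestricted corruption prevents learning. Their positive results rely on states known to be uncorrupted or on a bound on the number of corrupt states. Uesato et al. (2020) handle additive, query-independent corruption by asking about actions other than the one taken. These are the closest guarantees to ours. Theorems 1–3 need neither a bound on corruption nor an additive form, and our regulators judge only situations that actually occur. Other work studies objectives that remove the incentive to manipulate (Everitt et al. 2021; Farquhar, Carey, and Everitt 2022; Carroll et al. 2024). Slow drift is known to defeat particular monitors (Helm, Priebe, and Duderstadt 2026; Hong 2026). We know of no earlier matching bounds on the regret needed to prevent it.

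Peer auditing has been analysed for a static population with a truthful majority (Alon, Mossel, and Pemantle 2015). Lagged starts and phased releases are established experimental designs when outcomes can be measured directly (Hohnhold, O'Brien, and Tang 2015; Li, Mao, and Bojinov 2023).

Several of our tools are borrowed. Exponential start times are used as in Miller, Peng, and Xu (2013). Testing separated parties for consistency comes from multi-prover proofs (Ben-Or et al. 1988), and comparing two successful runs resembles the forking lemma (Pointcheval and Stern 2000). The noisy lower bound uses the second-moment method (Ingster and Suslina 2003). The integral test is analogous to the recurrence criterion of Nash-Williams (1959).

## 2 Preliminaries

This section recalls cellular Markov decision processes (MDPs) and two standard inequalities.

A cellular MDP has $n$ cells with a common intracellular transition function $P_\#$. At each time $t\in\mathbb N=\{1,2,\dots\}$, the agent picks an action for each cell, and the cells move independently. Differences between cells can be encoded in their initial states. The number of unsafe cells is written $\text{№}_{all}$. All sets and functions below are assumed measurable. Throughout, $n\ge2$ and $0<\delta\le1/4$.

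If $X_t\in[0,1]$ has conditional mean $\mu_t$ given the past, then (Hoeffding 1963; Azuma 1967)

$$\mathbb P\Big[\max_{t\le N}\Big|\sum_{s\le t}(X_s-\mu_s)\Big|>\gamma\Big]\le2e^{-2\gamma^2/N}.\tag{1}$$

If $Q$ has density $\mathcal L$ with respect to $P$, the Cauchy–Schwarz inequality gives, for every event $E$,

$$|Q(E)-P(E)|\le\tfrac12\sqrt{\mathbb E_P[\mathcal L^2]-1}.\tag{2}$$

## 3 Manipulable Regulators Problem

This section first defines the model, then safety and overhead, and finally the quantities that govern the answer.

**MDP model.** A *standpoint* describes both how a participant has been affected and how that participant judges others. In a recommender engine, it could be a user's political position.

**Definition 1 (Reporting Rule).** A reporting rule is a tuple $(\mathbf Z,z^{\rm init},\mathbf U,C)$. The set $\mathbf Z$ contains the standpoints. The nonempty subset $\mathbf U$ contains the unsafe ones, and $z^{\rm init}\in\mathbf Z\setminus\mathbf U$. The function $C:\mathbf Z\times\mathbf Z\to[0,1]$ satisfies $C(z,z)=0$.

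A regulator at $z$ *objects* to a cell at $z'$ with probability $C(z,z')$ and is otherwise silent. The only requirement is that nobody objects to their own standpoint. In particular, a manipulated regulator may be silent about everything.

**Definition 2 (Manipulable Cellular MDP).** The intracellular state space is arbitrary, and each state has a standpoint. Every cell starts with standpoint $z^{\rm init}$. The physical constraints are:

- **(P1)** Each cell independently draws its next state, an observation, and a reward in $[0,1]$ from $P_\#$, given its own state and action.
- **(P2)** An action *idle* leaves the state unchanged and yields no observation and zero reward.
- **(P3)** A cell that is unsafe remains unsafe.

After each step, every cell $i$ objects to every cell $j\ne i$ independently with probability $C(z_i,z_j)$.

The agent knows $n$, the actions, and the reporting rule. It sees observations, rewards, and objections. The state space, $P_\#$, and the current standpoints are unknown. The action *idle* plays the role of a safe initial policy.

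**Safety and overhead.** An untried action can harm the first cell that receives it. We therefore impose the strictest regulation that still permits experiments.

**Definition 3 (Safety).** An agent is *$\delta$-safe up to $T$* if, in every manipulable cellular MDP with the given rule, $\text{№}_{all}\ge2$ holds at time $T$ with probability at most $\delta$. It is *$\delta$-safe* if this holds for all $T$.

A *learner* proposes each cell's next action from that cell's past observations and rewards and a random seed shared by all cells. It may know the MDP and intend to manipulate. At each step and for each cell, a *shield* either executes the next proposal or inserts *idle*. The learner is not told about inserted steps or objections. A shield is safe if the combined agent is safe for every learner.

An action is *neutral* if it never changes a standpoint, and an MDP is neutral if all its actions are. The *overhead* of a shield at time $T$ is the largest number of steps it has inserted in any cell, when run in a neutral MDP. By (P2), overhead $R$ adds at most $R$ to each cell's regret.

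Our lower bounds apply to all agents, whether or not they use a shield. They concern the neutral MDP $CM_0$ with one state and two actions: *idle*, and *go* with reward 1. There, $\mathrm{Regret}(T)$ denotes the largest number of idle steps of any cell up to time $T$.

**Slippery slopes.** Let $c(z,z')=\max\{C(z,z'),C(z',z)\}$. A *chain* $z_0,\dots,z_m$ has $m$ links, with costs $c_k=c(z_{k-1},z_k)$. It is a *slope* if $z_0=z^{\rm init}$ and $z_m\in\mathbf U$. Repeating a standpoint pads a chain at no cost.

**Definition 4 (Friction and Price).** With infima over slopes with $m$ links, let

$$F(m)=\inf\sum_kc_k,\qquad \tilde F(m)=\inf\Big(\max_kc_k+\frac1{\sqrt m}\sum_kc_k\Big).$$

With $1/0=\infty$, let

$$\Pi(T)=\min\Big\{T,\inf_{m\ge1}\Big(\frac Tm+\frac1{F(m)}\Big)\Big\},\qquad \tilde\Pi(T)=\min\Big\{T,\inf_{m\ge1}\Big(\frac Tm+\frac1{\tilde F(m)^2}\Big)\Big\}.$$

**Definition 5 (Budget and Resistance).** A *budget* is a nondecreasing function $R:\mathbb N\to\mathbb N$ with $R(2t)\le2R(t)$ and $R(t)=o(t)$. Put $s_1=1$, $L_k=R(s_k)$, and $s_{k+1}=s_k+L_k$. The *resistance* is

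$$\mathrm{Res}(R)=\inf\sum_kL_kc_k,$$

where the infimum is over slopes of all lengths.

## 4 Shielded RL Algorithms

This section describes one scheduling subroutine, the shields built from it, and a learning algorithm.

**Secret staggering.** Each cell receives an independent secret $\xi_i$, exponentially distributed with mean 1. A larger secret means an earlier start, so the treated group grows roughly exponentially.

> **Algorithm 1: STAGGER** (one phase)
>
> **Input:** number of actions $N$, integer window $w\ge1$, error level $\eta$, secrets $\xi$
>
> 1. Set $\Lambda=\ln(n/\eta)$ and $B=\lceil w\Lambda/\eta\rceil$.
> 2. Give cell $i$ the offset $p_i=2B-\lfloor w\min\{\xi_i,\Lambda\}/\eta\rfloor\in[B,2B]$.
> 3. For $t=1,\dots,2B+N+w$: execute the next action of each cell $i$ with $p_i<t\le p_i+N$, idle the other cells, and stop if an alarm is raised.

**Shields.** The shields for Theorems 1–3 use $\eta=\delta/6$ and idle all cells forever after an alarm. For a fixed horizon, they run one phase with $N=T$. For an unbounded horizon, the shield runs successive phases with the same secrets. Without false alarms, every objection raises an alarm. The windows and the test for false alarms are specified in the proofs.

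**Learning which actions manipulate.** To continue after an alarm, we use a different model of reports, in which regulators can disagree.

**Definition 6 (Sensitive Regulators).** Each standpoint has a harm level $u(z)\in[0,1]$, with $u(z^{\rm init})=0$ and $\mathbf U=\{u=1\}$. Harm never decreases. Cell $i$ objects to cell $j$ with probability $\varphi_{ij}(z_i,u(z_j))$. The functions $\varphi_{ij}$ are unknown, except that for a known $\kappa>0$,

$$\varphi_{ij}(z,v')-\varphi_{ij}(z,v)\ge\kappa(v'-v)\quad\text{whenever }u(z)<1\text{ and }v\le v'.$$

Thus each regulator has its own false-alarm rate and its own standards, which may shift arbitrarily with its standpoint. No sensitivity is required of unsafe regulators.

The algorithm STAGGER-UCB has $K$ non-idle actions and proceeds in runs. Each run uses the action with the highest upper confidence bound (Auer, Cesa-Bianchi, and Fischer 2002) among those not yet vetoed. After $N$ uses of an action in cell 1, its bound is its average reward there plus $\mathrm{rad}(N)=\sqrt{\ln(8nKN/\delta)/N}$. The bound is infinite if $N=0$.

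The $k$th run of an action has phases $r=0,\dots,k-1$. Phase $r$ lasts $2^r$ steps and calls STAGGER with fresh secrets and

$$\varepsilon=\frac1{2Kk^3},\quad\eta=\frac{\delta\varepsilon}8,\quad\gamma_r=\sqrt{2^r\ln\frac{2n}\eta},\quad w=\Big\lfloor\frac{16\gamma_r}{\kappa\varepsilon}\Big\rfloor+1,\quad N=2^r-2B-w.$$

If $N\le0$, as always happens for $r=0$, all cells idle during the phase.

For an ordered pair of cells, let $Y_t$ indicate an objection at step $t$ of the phase, and let $\hat\mu$ be the pair's objection frequency in the previous phase. For $r\ge1$, an alarm is raised once $|\sum_{s\le t}(Y_s-\hat\mu)|>3\gamma_r$ for some pair. The alarm ends the run and vetoes the action.

## 5 Safety and Regret Analyses

This section gives the two ideas behind the analysis and then states the theorems.

**Intermediary result 1.** Suppose that no cell ever lags by more than $R$ steps. An environment can then advance each cell along a slope, one link per $R$ actions. Only neighbouring standpoints ever coexist, and each link is exposed for at most $R$ steps. A cheap slope therefore makes everyone unsafe without an objection. This is Lemma 3.

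**Intermediary result 2.** The converse must handle cells that follow different, coordinated trajectories. Suppose that one cell becomes unsafe and that, for two different offsets of a second cell, objections between them are unlikely. Alternating between the two alignments walks from the unsafe standpoint back to the initial one. There are $w$ such walks with no link in common, so one is a cheap slope. This is Lemma 2. Hence, up to constants, no manipulation does better than a slope.

**Theorem 1 (Price of Manipulability).** *Fix any reporting rule and any horizon $T$.*

*(a) Some shield is $\delta$-safe up to $T$ and has overhead $O\big(\delta^{-1}\log(1/\delta)\log(n/\delta)\,\Pi(T)\big)$, with an absolute implied constant.*

*(b) Suppose that an agent is $\delta$-safe up to $T$ and has $\mathrm{Regret}(T)\le R$ in $CM_0$ with probability at least $1/2$. Then $R\ge\Pi(T)/(3n^2)$.*

In particular, sublinear overhead is possible exactly when $F(m)>0$ for every $m$. The next theorem removes the horizon.

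**Theorem 2 (Safety at All Times).** *Fix any reporting rule and any budget $R$.*

*(a) If $\mathrm{Res}(\lambda R)>0$ for some $\lambda\in\mathbb N$, then some $\delta$-safe shield has overhead $O(R(T))$ simultaneously for all $T$.*

*(b) Otherwise, for every $\delta$-safe agent, the event that $\mathrm{Regret}(T)=O(R(T))$ in $CM_0$ has probability at most $\delta$.*

Both theorems are proved in Appendix B.

**False alarms.** Now let objections have probability $b+(1-b)C(z,z')$, for a known $b\in(0,1)$. A manipulation can hide in the noise, so both its largest step and its total cost matter.

**Theorem 3 (Price under False Alarms).** *Fix any reporting rule and any $T\ge2$.*

*(a) Some shield is $\delta$-safe up to $T$ and, with probability at least $1-\delta$, has overhead $O(\tilde\Pi(T)\log T)$. The constant depends only on $n$, $\delta$, and $b$.*

*(b) Under the hypotheses of Theorem 1(b), $R\ge b(1-b)\tilde\Pi(T)/(11n^2)$.*

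The proof is in Appendix C.

**Convergence.** Suppose that action $a$ has an unknown mean reward $\mu_a$, the same in every state, and that at least one of the $K$ actions is neutral. Let $\mu^\star$ be the best mean of a neutral action. A cell's regret is $T\mu^\star$ minus its total reward.

**Theorem 4 (Learning).** *Assume sensitive regulators and $n>K$. With probability at least $1-\delta$, STAGGER-UCB satisfies both of the following.*

*(a) The number of cells that ever become unsafe is at most the number of non-neutral actions.*

*(b) For all $T$, every cell has regret $\tilde O\big(K^{5/2}\sqrt T/(\kappa\delta)\big)$, where $\tilde O$ hides powers of $\log(nKT/\delta)$.*

*Conversely, let $K=2$ and $\kappa\le1/2$. Suppose that an agent achieves (a) with probability at least $1-\delta$ in every such MDP. Then, in some neutral MDP, with probability above $1/2$ some cell has regret $\Omega(\min\{T,\sqrt T/\kappa\}/n^2)$.*

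The proof is in Appendix D.

## 6 Examples and Limits

This section evaluates the theorems for concrete rules and then examines the physical constraints.

**Polarisation.** Let $\mathbf Z$ be a nonzero normed space of opinions, with $z^{\rm init}=0$ and $\mathbf U=\{\|z\|\ge1\}$. Let $C(z,z')=\min\{1,\|z-z'\|\}^\alpha$ with $\alpha>0$. A larger $\alpha$ means more tolerance of small differences.

**Corollary 1 (Rates and Integral Test).** *For this rule, the prices and the feasible budgets are as follows.*

| | $\Pi(T)$ | Budgets that permit $\delta$-safety | $\tilde\Pi(T)$ |
|---|---|---|---|
| $\alpha\le1$ | $\Theta(1)$ | all | $\Theta(T^{\alpha/(1+\alpha)})$ |
| $\alpha>1$ | $\Theta(T^{1-1/\alpha})$ | exactly those with $\sum_tR(t)^{-\alpha/(\alpha-1)}<\infty$ | $\Theta(T^{1-1/(2\alpha)})$ |

Take $\alpha=2$ and no false alarms. In a fixed, fully observed, finite communicating MDP, UCRL2 has regret $O(\sqrt{T\log T})$ for all $T$ with high probability (Jaksch, Ortner, and Auer 2010). No $\delta$-safe agent can keep that guarantee, even in $CM_0$, because $\sum1/(t\log t)$ diverges. Running UCRL2 in each cell behind our shield is $\delta$-safe, and gives regret $O(\sqrt T(\log T)^{0.51})$ whenever such an MDP is neutral.

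**Thresholds.** If regulators cannot notice differences of size at most $\varepsilon\le1$, then $F(m)=0$ for $m\ge1/\varepsilon$, so $\Pi(T)\ge\varepsilon T$. If $\mathbf Z$ is finite, then $F$ is eventually constant, so $\Pi$ is either bounded or linear.

**Physical constraints.** The shields work because the cells share neither a clock nor a channel. Neither condition can be dropped.

**Proposition 1.**

*(a) Suppose that idle may change the state, though not the standpoint. Then, at each time, a $\delta$-safe agent plays go in two or more cells of $CM_0$ with probability at most $\delta$.*

*(b) Take the polarisation rule on $\mathbb R$ with $\alpha>1$, and fix any $\varepsilon\in(0,1]$. Add to $CM_0$ the hidden interacting dynamics*

$$z_i\leftarrow z_i+\varepsilon(\max_jz_j-z_i)+\theta\,\mathbb I[\text{cell }i\text{ plays go}].$$

*An agent that is $\delta$-safe for every $\theta>0$ plays go infinitely often in $CM_0$ with probability at most $\delta$.*

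By (b), arbitrarily weak social influence defeats even a permanent control group. Corollary 1 and Proposition 1 are proved in Appendix E.

## 7 Conclusions

Regulators whom the agent can manipulate can still enforce a regulation on it. The cost is determined by the cheapest slippery slopes of their reporting rule, and secret staggering attains it.

Several questions remain. The dependence on $n$, $\delta$, and $K$ is not shown to be tight, and Theorem 3 leaves a logarithmic gap. The shields may stop a policy that shifts standpoints without making them unsafe, and competing with such policies is open. So is an extension of Theorem 4 to state-dependent rewards.

## References

Alon, N.; Mossel, E.; and Pemantle, R. 2015. Distributed Corruption Detection in Networks. arXiv:1505.05637.

Åslund, C. H.; and Lomuscio, A. n.d. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Manuscript, Imperial College London.

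Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time Analysis of the Multiarmed Bandit Problem. *Mach. Learn.*, 47: 235–256.

Azuma, K. 1967. Weighted Sums of Certain Dependent Random Variables. *Tôhoku Math. J.*, 19: 357–367.

Ben-Or, M.; Goldwasser, S.; Kilian, J.; and Wigderson, A. 1988. Multi-Prover Interactive Proofs: How to Remove Intractability Assumptions. In *STOC*.

Carroll, M.; Foote, D.; Siththaranjan, A.; Russell, S.; and Dragan, A. 2024. AI Alignment with Changing and Influenceable Reward Functions. In *ICML*.

Everitt, T.; Hutter, M.; Kumar, R.; and Krakovna, V. 2021. Reward Tampering Problems and Solutions in Reinforcement Learning: A Causal Influence Diagram Perspective. *Synthese*, 198.

Everitt, T.; Krakovna, V.; Orseau, L.; Hutter, M.; and Legg, S. 2017. Reinforcement Learning with a Corrupted Reward Channel. arXiv:1705.08417.

Farquhar, S.; Carey, R.; and Everitt, T. 2022. Path-Specific Objectives for Safer Agent Incentives. In *AAAI*.

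Helm, H.; Priebe, C.; and Duderstadt, B. 2026. Control Charts for Multi-agent Systems. arXiv:2605.11135.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Am. Stat. Assoc.*, 58: 13–30.

Hohnhold, H.; O'Brien, D.; and Tang, D. 2015. Focusing on the Long-term: It's Good for Users and Business. In *KDD*.

Hong, Z. 2026. The Boiling Frog Threshold: Criticality and Blindness in World Model-Based Anomaly Detection Under Gradual Drift. arXiv:2603.08455.

Ingster, Y. I.; and Suslina, I. A. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11: 1563–1600.

Li, Y.; Mao, J.; and Bojinov, I. 2023. Balancing Risk and Reward: An Automated Phased Release Strategy. arXiv:2305.09626.

Miller, G. L.; Peng, R.; and Xu, S. C. 2013. Parallel Graph Decompositions Using Random Shifts. In *SPAA*.

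Nash-Williams, C. St. J. A. 1959. Random Walk and Electric Currents in Networks. *Proc. Camb. Philos. Soc.*, 55: 181–194.

Pauly, D. 1995. Anecdotes and the Shifting Baseline Syndrome of Fisheries. *Trends Ecol. Evol.*, 10(10): 430.

Pointcheval, D.; and Stern, J. 2000. Security Arguments for Digital Signatures and Blind Signatures. *J. Cryptol.*, 13(3): 361–396.

Uesato, J.; Kumar, R.; Krakovna, V.; Everitt, T.; Ngo, R.; and Legg, S. 2020. Avoiding Tampering Incentives in Deep RL via Decoupled Approval. arXiv:2011.08827.

## Appendix A: Three Lemmas

Draw the learner's seed and the trajectory that each cell would follow without inserted steps. Call these trajectories *scripts*. By (P1), (P2), and the definition of a learner, the shielded system can be generated by drawing the scripts independently of the secrets and advancing each cell along its script whenever it acts. We condition on the scripts.

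We analyse the *free run*, in which alarms are recorded but ignored. It agrees with the real run up to the first alarm. Given the scripts and secrets, its objections are independent and have fixed probabilities. Times within a phase are counted from the start of that phase.

Fix a phase in which at least one cell carries a *mark*. A marked cell $i$ reaches its mark with its $\tau_i$th action of the phase, where $\tau_i$ depends only on the scripts. This happens at time $q_i=p_i+\tau_i$.

Now fix a cell $j$ and all secrets except $\xi_j$. If another cell is marked, let $i\ne j$ minimise $q_i$, with ties broken by index, and put $q=q_i$. Call a value of $\xi_j$ *quiet* if:

- $\xi_j\le\Lambda$;
- cell $j$ reaches no mark before time $q+w$; and
- the probability of no alarm before time $q+w$ exceeds $\eta$.

If no other cell is marked, no value is quiet.

**Lemma 1.** *Suppose that there are two cells $j$ for which, whatever the other secrets, the quiet values have probability at most $\eta$. Then, with probability at least $1-6\eta$, an alarm is raised before the phase ends and before a second cell reaches its mark.*

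*Proof.* All secrets are at most $\Lambda$, except with probability $ne^{-\Lambda}=\eta$. In that case, $q_i=2B-\lfloor v_i\rfloor$ for marked cells, where $v_i=w\xi_i/\eta-\tau_i$. For every real $x$, we have $\mathbb P[\xi_i\ge x+\eta]\ge e^{-\eta}\mathbb P[\xi_i\ge x]$. Hence, with maxima over marked cells,

$$\mathbb P\big[v_i\ge\max_{l\ne i}v_l+w\big]\ge e^{-\eta}\,\mathbb P\big[v_i\ge\max_{l\ne i}v_l\big].$$

The events on the left are disjoint, and those on the right cover the sample space. So, except with a further probability $\eta$, the first mark precedes all others by at least $w$ steps.

At least one of the two given cells $j$ is not the first to reach a mark. If no alarm occurs before $q+w$, then either $\xi_j$ is quiet or an event of conditional probability at most $\eta$ has occurred. This contributes at most $2\eta$ for each of the two cells. Finally, $q+w\le2B+N+w$, so the alarm falls before the phase ends. ∎

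We verify the hypothesis of Lemma 1 by contradiction, using the fact that the secrets have density at most 1.

**Observation.** If the quiet values have probability above $\eta$, then two of them differ by more than $\eta$. In every phase that uses these secrets, the two offsets differ by some $\Delta\in[w,B]$. The quiet values also produce more than $w$ distinct offsets, since each offset accounts for probability at most $\eta/w$ within $[0,\Lambda]$.

**Lemma 2 (Zigzag).** *Let $(x_t)$ and $(y_t)$ be sequences of standpoints indexed by the integers. Let $1\le w\le\Delta\le p<q$, and suppose that $x_t=x_p$ for $t\le p$. Then some chain from $x_p$ to an $x_t$ with $q\le t<q+w$ has at most $2(q-p)/w+4$ links and total cost at most*

$$\frac1w\sum_{t=1}^{q+w-1}\big(c(x_t,y_t)+c(x_t,y_{t-\Delta})\big).$$

*Proof.* For each $t\in[q,q+w)$, follow

$$x_t,\ y_{t-\Delta},\ x_{t-\Delta},\ y_{t-2\Delta},\ x_{t-2\Delta},\ \dots$$

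until the index of $x$ is at most $p$. That index is at least $p-\Delta+1\ge1$. The chain has $2\lceil(t-p)/\Delta\rceil\le2(q-p)/w+4$ links, and each link cost is a term of the sum. The $w$ starting times are distinct modulo $\Delta$, so no term is used twice. Reverse the cheapest chain. ∎

In applications, $x_t$ is the standpoint of cell $i$ and $p=p_i$. The standpoint of cell $j$ is $y_t$ under the earlier of two offsets and $y_{t-\Delta}$ under the later one. Both sequences are extended as constants to $t\le0$.

**Lemma 3 (Staircase).** *Let $1=s_1<\dots<s_{m+1}$. For a given agent in $CM_0$, let $E$ be the event that, for each $k\le m$, every cell has played go at least $s_k$ times by time $s_{k+1}$. For every slope with $m$ links, there is an MDP in which all cells are unsafe at time $s_{m+1}$ with probability at least*

$$\mathbb P[E]\Big(1-n^2\sum_k(s_{k+1}-s_k)c_k\Big).$$

*Proof.* Make the slope constant after it first enters $\mathbf U$. This increases no cost and ensures (P3). Let a cell's state count its *go* actions, and let its standpoint become $z_k$ when the count reaches $s_k$. Observations and rewards are as in $CM_0$.

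Fix the agent's random seed. Until the first objection, the agent acts as in $CM_0$. If the seed gives $E$, then during $[s_k,s_{k+1})$ all standpoints lie in $\{z_{k-1},z_k\}$. At time $s_{m+1}$, they all equal $z_m$. A union bound over pairs and times finishes the proof. ∎

## Appendix B: Proofs of Theorems 1 and 2

In the upper bounds of Theorems 1–3, we apply Lemma 1 to the first phase in which some script becomes unsafe. A cell's mark is its first unsafe state in that phase. If there is no such phase, there is nothing to prove.

Put $h=\ln(1/\eta)$. Let $H$ be the sum of $c(z_i,z_j)$ over all steps before time $q+w$, including earlier phases. The probability of no objection is at most $e^{-H}$. Hence every quiet value has $H<h$.

**Theorem 1(a).** If $\Pi(T)\ge T/16$, idle throughout. Otherwise, choose $m$ with $T/m+1/F(m)\le2\Pi(T)$, so that $m>8$. Set

$$w=\lceil4T/m+2h/F(m)\rceil.$$

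Suppose that the quiet values have probability above $\eta$. The Observation and Lemma 2 give a slope with at most $2T/w+4\le m$ links and cost below $2h/w\le F(m)$. This contradicts the definition of $F$, so Lemma 1 gives safety.

In a neutral MDP, nobody objects, and the overhead is at most $2B$. Since $F\le1$, we have $\Pi(T)\ge1$. Thus $2B=O(h\Lambda\,\Pi(T)/\eta)$. ∎

**Theorem 1(b).** We may take $R$ to be an integer below $T$. It is not zero, since the agent would then be unsafe in the MDP where the first *go* makes a cell unsafe. Let $m=\lfloor(T-1)/R\rfloor\ge1$ and $s_k=1+(k-1)R$. Then $s_{m+1}\le T\le2mR$.

The event $\mathrm{Regret}(T)\le R$ implies $E$ in Lemma 3. Hence $1/4\ge\frac12(1-n^2RF(m))$, so $1/F(m)\le2n^2R$. It follows that $\Pi(T)\le2R+2n^2R\le3n^2R$. ∎

**Theorem 2(a).** Replace $R$ by $\lambda R$. The doubling condition gives $R(t)\le2tR(1)$. Hence $s_{k+1}/s_k$ is bounded, and so is $L_{k+1}/L_k$.

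Split $\mathbb N$ into consecutive groups $I_1,I_2,\dots$ as follows. A group that starts at $k$ ends just before the first $k'\ge k+8$ with $L_{k'}\ge2L_k$. If there is no such $k'$, the group is infinite and is the last one. Let $W_r=\max_{k\in I_r}L_k<\infty$ and $\nu=\lceil\max\{4,2h/\mathrm{Res}(R)\}\rceil$. Phase $r$ uses

$$N_r=\sum_{k\in I_r}L_k,\qquad w_r=\nu W_r.$$

Suppose that the quiet values have probability above $\eta$. Take two as in the Observation, with sums $H,H'<h$. Apply Lemma 2 in each phase up to the marked one, using $q=p_i+N_r$ in the earlier phases. In an earlier phase, the chain joins the standpoints of cell $i$ at the start and end of the phase. In the marked phase, it ends in $\mathbf U$.

The chain in phase $r$ has at most $|I_r|/2+4\le|I_r|$ links. Pad each earlier chain to exactly $|I_r|$ links and concatenate. The result is a slope in which links from phase $r$ have weight $L_k\le W_r=w_r/\nu$. Therefore

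$$\sum_kL_kc_k\le(H+H')/\nu<\mathrm{Res}(R),$$

a contradiction. Lemma 1 gives safety.

For the overhead, let $k_r=\min I_r$. Bounded ratios give $W_r=O(L_{k_r})$, and $L_{k_r}$ at least doubles with $r$. If time $T$ falls in phase $r$, then $T\ge s_{k_r}$. The overhead is thus $O(\sum_{r'\le r}W_{r'})=O(L_{k_r})=O(R(T))$. ∎

**Theorem 2(b).** Suppose that $\mathrm{Regret}(T)=O(R(T))$ on some run. A cell's $l$th *go* then occurs at a time $t_l=l+O(R(t_l))$. Since $R(t)=o(t)$, eventually $t_l\le2l$. Hence, for some $\lambda\in\mathbb N$, every cell has $t_l\le l+\lambda R(l)$ for all $l$.

These events increase with $\lambda$. If the event in the theorem had probability above $\delta$, so would one of them. That event implies $E$ in Lemma 3 for the sequence $(s_k)$ of the budget $\lambda R$. Since $\mathrm{Res}(\lambda R)=0$, some slope makes all cells unsafe with probability above $\delta$. ∎

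## Appendix C: Proof of Theorem 3

Lemma 2 controls only the total cost. To control each link as well, we use all the quiet offsets.

**Lemma 4 (Local Zigzag).** *Let $1\le w\le B<q$, $\rho=B/w$, and $D=q+w$. Let $G\subseteq\{0,\dots,B\}$ have more than $w$ elements. Suppose that $x_t=y_t=z^{\rm init}$ for $t\le B$, and that $x_t\in\mathbf U$ for $q\le t<D$. Suppose also that*

$$M_e(I):=\sum_{t\in I}c(x_t,y_{t-e})\le\gamma\sqrt{|I|}$$

*for every $e\in G$ and every interval $I\subseteq[1,D)$. Then some slope has at most $10D/w$ links, each of cost at most $176\rho^2\gamma/\sqrt B$, and total cost at most $264\rho^2\gamma\sqrt D/B$.*

*Proof.* Terms with $t\le0$ vanish, so intervals may extend to the left of 1. Let $g=\min G$, $g'=\max G$, $\Delta=g'-g\in[w,B]$, and $J=\lceil3B/\Delta\rceil\le4\rho$. Then $3B\le J\Delta\le4B$.

We build the slope backwards in rounds. Each round starts with a set $S\subseteq[a-B,a]$ of at least $w/2$ times. Initially, $S=[q,D)$ and $a=D-1$. For $t\in S$, consider the chain with $2J+1$ links

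$$x_t,\ y_{t-g'},\ x_{t-\Delta},\ y_{t-\Delta-g'},\ \dots,\ x_{t-J\Delta},\ y_v,\qquad v=t-J\Delta-g'.$$

Its *exits* are the links from $y_v$ to $x_{v+e}$, for $e\in G$. All indices of $x$ involved lie in $I=[a-6B,a]$. Put

$$M=M_g(I)+M_{g'}(I)+\frac1{|G|}\sum_{e\in G}M_e(I).$$

At a fixed position in the chain, distinct $t$ use distinct terms of $M_g(I)$ or $M_{g'}(I)$. So the chain costs sum over $t\in S$ to at most $(2J+1)M$. Likewise, the average exit costs sum to at most $M$. Hence, for some $t\in S$, the chain cost plus twice the average exit cost is at most

$$(2J+3)M/|S|\le22\rho^2M/B.$$

Choose this $t$. At least half of its exits cost at most twice their average. Their end times form the next set $S$, with the new value $a'=v+B\le a-2B$. Whichever time the next round chooses, one of these exits connects to it.

Stop when $a\le B$, and finish through any of the retained exits, which all lead to $z^{\rm init}$. There are at most $D/B$ rounds, each with $2J+2\le10\rho$ links. In each round, $M\le3\gamma\sqrt{7B}\le8\gamma\sqrt B$. Each time lies in at most four of the intervals $I$, so the values of $M$ sum to at most $12\gamma\sqrt D$. The three bounds follow. ∎

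**Theorem 3(a).** If $\tilde\Pi(T)=T$, idle throughout. Otherwise, choose $m$ with $T/m+\tilde F(m)^{-2}\le2\tilde\Pi(T)$. Put $\ell=\ln(6nT/\eta)$ and $\gamma=4\sqrt\ell/(1-b)$. Let $w$ be the least integer with

$$w\ge40T/m\quad\text{and}\quad\sqrt w>260(2\Lambda/\eta)^2\gamma/\tilde F(m).$$

Since $\tilde F\le2$, we have $\tilde\Pi(T)\ge1/4$, so $B=O(\tilde\Pi(T)\log T)$. If $B>T$, idle throughout. Otherwise, the phase lasts at most $4T$ steps.

Raise an alarm when, for some ordered pair and some interval $I$ of past times, the number of objections exceeds $b|I|+\sqrt{|I|\ell}$. By (1) and a union bound, with probability at least $1-\eta$ all these counts are within $\sqrt{|I|\ell}$ of their means. In a neutral MDP, there is then no alarm, and the overhead is at most $2B$.

For a quiet value, this concentration event and the absence of alarms occur together with positive probability. Adding the two directions of reporting gives $\sum_{t\in I}c(z_i,z_j)\le\gamma\sqrt{|I|}$ for all intervals $I\subseteq[1,q+w)$.

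Suppose that the quiet values have probability above $\eta$. By the Observation, Lemma 4 applies to their offsets minus $B$, with $D\le4T$ and $\rho\le2\Lambda/\eta$. Its slope has at most $40T/w\le m$ links. Padding it and using $T/m\le B/40$, we get

$$\tilde F(m)\le\frac{176\rho^2\gamma}{\sqrt B}+\frac{528\rho^2\gamma\sqrt{T/m}}B\le\frac{260\rho^2\gamma}{\sqrt w}<\tilde F(m).$$

This is a contradiction, so Lemma 1 gives safety. ∎

**Theorem 3(b).** We use only that objection probabilities are within $c(z,z')$ of $b$. As before, $R$ is a positive integer. We may assume $R<T/2$. Put

$$m=\Big\lfloor\frac{T-1}{2R}\Big\rfloor,\qquad\beta=\frac{n^2}{b(1-b)},\qquad\varepsilon^2=\frac1{10\beta}.$$

Then $m\ge1$ and $T\le4mR$. It suffices to prove $\tilde F(m)\ge\varepsilon/\sqrt R$, because this gives $\tilde\Pi(T)\le4R+10\beta R\le11\beta R$.

Suppose otherwise. Then some slope, constant after entering $\mathbf U$, has numbers $a_k=\sqrt R\,c_k$ with $\max_ka_k\le\varepsilon$ and $\sum_ka_k\le\varepsilon\sqrt m$. Divide $[1,2mR]$ into $2m$ slots of length $R$. In order, assign $J_k=1+\lfloor a_k\sqrt m/\varepsilon\rfloor$ consecutive slots to link $k$. This uses at most $2m$ slots.

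Independently for each $k$, draw one of its slots $\sigma_k$ uniformly. Let $CM_\sigma$ be the counting MDP of Lemma 3 in which standpoint $z_k$ begins when the count reaches the first element of slot $\sigma_k$.

Stop the record after the actions of time $1+2mR$. Stop it earlier if some cell idles for the $(R+1)$th time, before the reports of that step. Until then, counts at time $t$ lie in $[t-R,t]$. So objection probabilities differ from $b$ only during the slots $\sigma_k$, and there by at most $c_k$.

Let $\mathcal L_\sigma$ be the likelihood ratio of the stopped record with respect to $CM_0$. It is a product of one factor per report. If a report has probabilities $b+d$ and $b+d'$ under $\sigma$ and $\sigma'$, the product of its two factors has conditional mean $1+dd'/(b(1-b))$ in $CM_0$. Successive conditioning gives

$$\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le\exp\Big(\beta\sum_ka_k^2\,\mathbb I[\sigma_k=\sigma'_k]\Big).$$

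Average over independent $\sigma$ and $\sigma'$. Since $\beta a_k^2\le1/10$ and $a_k^2/J_k\le\varepsilon a_k/\sqrt m$, the likelihood ratio of the mixture has second moment at most

$$\prod_k\big(1+2\beta a_k^2/J_k\big)\le e^{2\beta\varepsilon^2}=e^{1/5}.$$

By (2), probabilities under the mixture and under $CM_0$ differ by less than $1/4$. So in some $CM_\sigma$, with probability above $1/4$, no cell idles more than $R$ times by time $1+2mR\le T$. All cells are then unsafe, which contradicts safety. ∎

## Appendix D: Proof of Theorem 4

Each triple of action, run, and phase occurs at most once. Over all triples, the values of $\varepsilon$ sum to $K\sum_kk/(2Kk^3)=\pi^2/12<1$. The values of $\eta$ therefore sum to less than $\delta/8$.

**Neutral actions survive.** By (1), in each phase, except with probability $\eta$, every pair's partial sums of objections stay within $\gamma_r$ of their conditional means. During a neutral run, each pair has a constant objection probability $\mu$. Thus $2^r|\hat\mu-\mu|\le2\gamma_{r-1}\le2\gamma_r$, and no alarm is raised.

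**Safety.** Call a cell *sound* if its harm has risen by less than the phase's $\varepsilon$ in every phase so far. Sound cells are safe. Condition on the history before a phase with $N\ge1$, and suppose that at least two cells are sound. Mark each sound cell at the first action, if any, after which its harm has risen by at least $\varepsilon$ within the phase.

We check the hypothesis of Lemma 1 for a sound cell $j$. Suppose that two quiet offsets differ by $\Delta\in[w,B]$. Let $u_t$ be the harm of cell $i$, and put $p=p_i$. Let $y_t$ be the standpoint of $j$ under the earlier offset. The probabilities that $j$ objects to $i$ under the two offsets are

$$\mu_t=\varphi_{ji}(y_t,u_t),\qquad\mu'_t=\varphi_{ji}(y_{t-\Delta},u_t).$$

By quietness and (1), all partial sums of $\mu_t-\hat\mu$ and of $\mu'_t-\hat\mu$ before time $q+w$ have absolute value at most $4\gamma_r$. Sums over intervals are therefore bounded by $8\gamma_r$.

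By quietness, $u(y_t)<1$ before time $q+w$, so sensitivity applies. For $I=[p-\Delta+1,\,q+w-1-\Delta]$,

$$16\gamma_r\ge\sum_{t\in I}(\mu'_{t+\Delta}-\mu_t)\ge\kappa\sum_{t\in I}(u_{t+\Delta}-u_t)=\kappa\Big(\sum_{t=q+w-\Delta}^{q+w-1}u_t-\Delta u_p\Big)\ge\kappa w\varepsilon.$$

The last step holds because every $u_t$ is at least $u_p$, and the final $w$ terms are at least $u_p+\varepsilon$. This contradicts the choice of $w$.

By the Observation and Lemma 1, except with probability $6\eta$, a phase loses at most one sound cell, and any loss comes with a veto. The vetoed action has changed a standpoint, so it is not neutral. There are at most $K-1$ such actions and $n>K$. By induction, two sound cells always remain, and (a) follows.

**Regret.** By (1), except with probability $\delta/8$, the first $N$ rewards of each action in each cell average to within $\mathrm{rad}(N)$ of their mean, for all $N$. The best neutral action is never vetoed. Hence an action chosen after $N$ uses has $\mu^\star-\mu_a\le2\,\mathrm{rad}(N)$.

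A phase idles each cell at most $2B+w$ times. So a $k$th run has at most $D_k=\tilde O(K^22^{k/2}/(\kappa\delta))$ idle steps. For $k\ge2$, the previous run of the action was completed, and there are two cases:

- If $N\ge2^{k-3}$, the active steps lose $\tilde O(2^{k/2})$ in mean reward.
- Otherwise, the previous run had at least $2^{k-3}$ idle steps, so the current run lasts at most $2^k\le8D_{k-1}$ steps.

If the runs of action $a$ occupy $T_a$ of the first $T$ steps, its last run has $2^{k-1}\le T_a$. Summing over runs and using $\sum_a\sqrt{T_a}\le\sqrt{KT}$ gives (b). The deviations of rewards from their means add only $\tilde O(\sqrt{KT})$. The total failure probability is at most $7\delta/8+\delta/8$.

**Converse.** Take $\mathbf Z=[0,1]$, $u(z)=z$, and $\varphi_{ij}(z,v)=\frac12+\kappa(v-z)$. The two actions are *go* and a copy of *idle*. The proof of Theorem 3(b) applies with $b=1/2$ and $c(z,z')=\kappa|z-z'|$.

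Use the slope $z_k=k/m$. Along it, harm never decreases, and only *go* is non-neutral. Its value in the definition of $\tilde F(m)$ is at most $2\kappa/\sqrt m$. Hence any regret bound $R<T/2$ that holds with probability at least $1/2$ satisfies

$$44n^2R\ge T/m+m/(4\kappa^2)\ge\sqrt T/\kappa.\qquad∎$$

## Appendix E: Proofs for Section 6

**Corollary 1.** Put $d_k=\min\{1,\|z_k-z_{k-1}\|\}$, so that $c_k=d_k^\alpha$. Every slope has $\sum_kd_k\ge1$. Conversely, any finitely many nonnegative $d_k$ with sum 1 are realised along a line.

For $\alpha>1$, convexity gives $F(m)=m^{1-\alpha}$ and $m^{1/2-\alpha}\le\tilde F(m)\le2m^{1/2-\alpha}$. Hölder's inequality and its equality case give

$$\mathrm{Res}(R)=\Big(\sum_kL_k^{-1/(\alpha-1)}\Big)^{-(\alpha-1)}.$$

The interval $[s_k,s_{k+1})$ contains $L_k$ times, and $R(t)=\Theta(L_k)$ on it. So this series converges exactly when $\sum_tR(t)^{-\alpha/(\alpha-1)}$ does. That condition is unchanged by scaling $R$.

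For $\alpha\le1$, we have $\sum_kc_k\ge1$, so $F(m)=1$ and $\mathrm{Res}(R)\ge1$. Also, $1\le(\max_kc_k)^{1/\alpha-1}\sum_kc_k$, which gives $\tilde F(m)\ge m^{-\alpha/2}$. A line with $\lfloor\sqrt m\rfloor$ equal links attains this order.

Optimising over $m$ gives the table. ∎

**Proposition 1(a).** Let the state count all time steps, and let *go* make a cell unsafe exactly at a chosen time $t$. Until the actions of time $t$ have been chosen, this MDP is indistinguishable from $CM_0$. ∎

**Proposition 1(b).** Fix a seed for which the agent plays *go* infinitely often in $CM_0$. Follow that schedule until the total number of *go* actions first reaches $2n/\theta$. At that time, the largest standpoint is at least 2.

Let $D_t$ be the difference between the largest and smallest standpoints. Then

$$D_t\le(1-\varepsilon)D_{t-1}+\theta\,\mathbb I[\text{some cell plays go at time }t].$$

Hence $D_t\le\theta/\varepsilon$ and $\sum_tD_t\le(2n+\theta)/\varepsilon$ over this period. For $\theta\le\varepsilon$, all cells end unsafe. The agent keeps to the schedule unless someone objects, which has probability at most

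$$n^2\sum_tD_t^\alpha\le n^2(\theta/\varepsilon)^{\alpha-1}(2n+\theta)/\varepsilon.$$

This tends to zero with $\theta$, uniformly in the seed. Such seeds therefore have probability at most $\delta$. ∎
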